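# Approximating stochastic volatility without leverage by ARCH models: a constant coefficient of variation and the threshold H = 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when high frequency returns from a stochastic volatility model can be approximated in total variation by an ARCH model. The ARCH volatility may be any function of the past, and the i.i.d. innovations may have any distribution. We consider a fixed time span and no leverage. The log-variance is a Riemann–Liouville type process with Hurst index $H\in(0,1)$, a bounded drift, and a regular volatility of volatility which is bounded away from zero and infinity. An approximation exists if and only if either $H>1/2$, or $H>1/4$ and the variance process has a constant coefficient of variation. For a constant coefficient of variation and $H<1/4$ the distance to the class of all ARCH models tends to one. The proofs rest on a second order expansion of the conditional coefficient of variation of the squared returns.

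## 1 Introduction

Consider the multiplicative time series model

$$Y_i=\sigma_i(Y_1,\dots,Y_{i-1})\,\eta_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the $\sigma_i$ are positive measurable functions and the $\eta_i$ are independent and identically distributed. We call every model of this form an ARCH model. The class contains the models of Engle (1982) and Bollerslev (1986) as well as their nonlinear, nonparametric and infinite order versions. In (1.1) the conditional coefficient of variation of $Y_i^2$ is constant whenever it exists. Dette and Wieczorek (2008) used this property, with one lag as predictor, to construct a test of the ARCH assumption. Their work leads to the question of what this assumption excludes once the whole past may enter the volatility.

The main competitor of (1.1) is the stochastic volatility model, which we write as

$$dX_t=e^{u_t/2}\,dB_t,\qquad u_t=u_0+\int_0^t(t-s)^{H-1/2}\,(b_s\,ds+\kappa_s\,dW_s),\qquad 0\le t\le 1. \tag{1.2}$$

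Here $B$ and $W$ are Brownian motions, $B$ is independent of the volatility, and one observes $Y_i=\sqrt n\,(X_{i/n}-X_{(i-1)/n})$. The case $H=1/2$ gives the classical diffusion models. Indices $H>1/2$ were proposed by Comte and Renault (1998), and the rough case $H<1/2$ by Gatheral, Jaisson and Rosenbaum (2018), who found values near $0.1$. Over a short period $s$ the variance $e^{u_t}$ has a conditional coefficient of variation of about $\kappa_ts^H/\sqrt{2H}$. We therefore say that it has a *constant coefficient of variation* if, almost surely,

$$\kappa_t=\theta\quad\text{for all }t\in[0,1] \tag{1.3}$$

for some nonrandom $\theta>0$.

The two classes have been compared by many authors. Nelson (1990) obtained diffusions as weak limits of ARCH models, and Nelson and Foster (1994) studied ARCH recursions as filters. Shephard (1994) gave a discrete time gamma–beta model whose exact filter is of ARCH type with Student innovations. Wang (2002) showed that a GARCH model and its diffusion limit are not asymptotically equivalent in Le Cam's sense. Brown, Wang and Zhao (2003) obtained equivalence at lower sampling frequencies [see also Buchmann and Müller (2012)]. These results concern particular recursions and Markovian volatility. For rough volatility the optimal rate for estimating $H$ is known [see Chong et al. (2024)], but we are not aware of any result on the distance of (1.2) from the whole class (1.1).

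In the present paper we decide when this distance vanishes. Suppose that $b$ is bounded and that $\kappa$ is Hölder continuous in quadratic mean and bounded away from zero and infinity. Then the total variation distance between the law of the returns and the class (1.1) tends to zero if and only if

$$H>1/2,\qquad\text{or}\qquad H>1/4\ \text{ and (1.3) holds.}$$

Under (1.3) it tends to one if $H<1/4$. Thus, for the values of $H$ reported for financial data, no choice of volatility function and innovation distribution reproduces the law of lognormal rough volatility.

Section 2 relates the problem to the coefficient of variation of the squared returns. Section 3 contains the main results. Section 4 treats unbounded drifts and some standard models, and all proofs are given in the Appendix in Section 5.

## 2 ARCH models and the conditional coefficient of variation

Let $P_n$ be the law of $(Y_1,\dots,Y_n)$ in model (1.2), and let $\mathcal A_n$ be the set of all laws of the form (1.1). Both the functions $\sigma_i$ and the innovation distribution may depend on $n$. We study

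$$D_n=\inf_{R\in\mathcal A_n}\|P_n-R\|,\qquad \|P-R\|=\sup_A|P(A)-R(A)|.$$

Put $t_i=i/n$, $I_i=(t_{i-1},t_i]$ and $\mathcal F_i=\sigma(Y_1,\dots,Y_i)$. We have

$$Y_i=e^{\ell_i/2}\xi_i,\qquad \ell_i=\log\Big(n\int_{I_i}e^{u_t}dt\Big),$$

where the $\xi_i$ are independent standard normal variables, independent of the volatility. Define

$$\chi_i=\xi_i^2-1,\qquad Z_i=\ell_i-E[\ell_i|\mathcal F_{i-1}],\qquad \tau_i=E[Z_i^2|\mathcal F_{i-1}].$$

Given the past, $Y_i$ is a known multiple of the scale mixture $e^{Z_i/2}\xi_i$. The squared conditional coefficient of variation of $Y_i^2$ is

$$\mathrm{CV}_i^2=\frac{3E[e^{2Z_i}|\mathcal F_{i-1}]}{E[e^{Z_i}|\mathcal F_{i-1}]^2}-1\approx 2+3\tau_i. \tag{2.1}$$

Intuitively, an ARCH approximation exists if $\sum_i(\tau_i-\tau)^2$ is small for some constant $\tau$. The variance $\tau_i$ is of order

$$\varepsilon=n^{-2H/(2H+1)}.$$

If $\kappa$ varies, then $\tau_i$ varies by the same order. If $\kappa$ is constant, $\tau_i$ still fluctuates by $\varepsilon^{3/2}$, because the observed information $\xi_j^2/2$ about $\ell_j$ is random. The two thresholds arise from

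$$n\varepsilon^2=n^{(1-2H)/(2H+1)},\qquad n\varepsilon^3=n^{(1-4H)/(2H+1)}.$$

To make this precise we compare $\tau_i$ with the error of a linear filter. Let $K(t)=t^{H-1/2}$ for $t>0$ and $K(t)=0$ otherwise, and put $k_j(s)=n\int_{I_j}K(t-s)\,dt$ for $s\ge0$. With $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ referring to $L^2[0,\infty)$ when applied to functions, define

$$\lambda_i(\theta)=\min_{g}\Big\{\theta^2\Big\|k_i-\sum_{j=1}^{i-1}g_jk_j\Big\|^2+2\sum_{j=1}^{i-1}g_j^2\Big\}. \tag{2.2}$$

This is the mean squared error for predicting $\theta\int k_i\,dW$ from its predecessors, observed with independent noise of variance 2. We denote the minimizing weights by $g_{ij}$.

## 3 Main results

The initial value $u_0$ is nonrandom, and $W$ is a Brownian motion for a filtration to which $u$ is adapted. We use the following assumptions.

- **(A1)** $B$ is independent of $(W,b,\kappa)$. The processes $b$ and $\kappa$ are progressively measurable for the completed filtration generated by $u$.
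- **(A2)** The drift $b$ is bounded.
- **(A3)** The process $\kappa$ has continuous paths in a compact interval $\Theta\subset(0,\infty)$, and $E(\kappa_t-\kappa_s)^2\le C|t-s|^{2\gamma}$ for some $\gamma\in(0,1/2]$.

Throughout, $c$ and $C$ are positive constants which do not depend on $n$, on the time indices or on $\theta\in\Theta$, and $n$ is sufficiently large. For random variables, $O(x_n)$ denotes a term whose $L^p$-norm is at most $C_px_n$ for every $p$, uniformly in the time indices.

The first result shows that, to first order, the coefficient of variation of the squared returns is a strictly increasing function of that of the variance process.

**Theorem 3.1.** *Assume (A1)–(A3) and $H\le1/2$. Then $\mathrm{CV}_i^2=2+3\tau_i+O(\varepsilon^{3/2})$, and for every interval $J\subset[0,1]$*

$$\frac1{n\varepsilon}\sum_{t_i\in J}\tau_i-\frac1\varepsilon\int_J\lambda_n(\kappa_t)\,dt\ \stackrel{p}{\longrightarrow}\ 0 .$$

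*Moreover, $c\varepsilon\le\lambda_n(\theta)\le C\varepsilon$, and for $\theta<\theta'$ in $\Theta$*

$$c\varepsilon(\theta'-\theta)\le\lambda_n(\theta')-\lambda_n(\theta)\le C\varepsilon(\theta'-\theta). \tag{3.1}$$

Under (1.3) the first order term is constant and the next term becomes decisive. For integers $r,M$ define the recent trend of the volatility by

$$T_i=\varepsilon^{-1/2}\Big(\frac1r\sum_{j=i-r}^{i-1}\log Y_j^2-\frac1{Mr}\sum_{j=i-(M+1)r}^{i-r-1}\log Y_j^2\Big). \tag{3.2}$$

**Theorem 3.2.** *Assume (A1), (1.3), $b=0$ and $H\le1/2$, and put $Q_i=2\sum_{j<i}g_{ij}^2\chi_j$. Then $Q_i=O(\varepsilon^{3/2})$ and*

$$\tau_i=\lambda_i(\theta)-E[Q_i|\mathcal F_{i-1}]+O(\varepsilon^{3/2+2H}+\varepsilon^2\log^6n),\qquad \mathrm{CV}_i^2=2+3\tau_i+O(\varepsilon^2\log^3n). \tag{3.3}$$

*There are constants $\alpha>0$ and $M$ such that, for $r=\lfloor\alpha/\varepsilon\rfloor$ and $n/2<i\le n$,*

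$$T_i=O(1),\qquad \mathrm{Cov}(\mathrm{CV}_i^2,T_i)\le-c\,\varepsilon^{3/2}.$$

Hence the squared returns are never exactly of constant coefficient of variation: it tends to be smaller after the volatility has risen. The next result shows when this effect is visible in a sample of size $n$.

**Theorem 3.3.** *Assume (A1), (1.3) and $b=0$.*

*(a) If $1/4<H\le1/2$, then $D_n^2\le C(n\varepsilon^3+\varepsilon\log^3n)\to0$. This bound is attained with Student innovations with $2/\lambda_n(\theta)$ degrees of freedom.*

*(b) If $H=1/4$, then $\liminf D_n>0$.*

*(c) If $H<1/4$, then $D_n\to1$.*

We can now state the classification for the general model.

**Theorem 3.4.** *Assume (A1)–(A3) and $0<H<1$.*

*(a) If $H>1/2$, then $D_n^2\le Cn\varepsilon^2\to0$, and Gaussian innovations can be used.*

*(b) If $1/4<H\le1/2$ and (1.3) holds, then $D_n\to0$, and Student innovations can be used.*

*(c) In all other cases $\liminf D_n>0$. Moreover, $D_n\to1$ if $H<1/4$ and (1.3) holds, or if $H<1/2$ and almost all paths of $\kappa$ are nonconstant.*

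**Remark 3.5.** If $D_n\to0$, there is a sequence of ARCH models such that every test has asymptotically the same rejection probability under these models and under (1.2). If $D_n\to1$, every sequence of ARCH models can be distinguished from (1.2) with error probabilities tending to zero. The test may depend on the sequence; we do not claim that one test works for all of $\mathcal A_n$.

## 4 Further discussion

### 4.1 Unbounded drifts

Under a constant coefficient of variation the drift plays no role, and (A2) can be omitted.

**Theorem 4.1.** *Assume (A1), (1.3) and $\int_0^1b_s^2\,ds<\infty$ almost surely. Let $D_n^0$ be the distance in the model with $b=0$. Then $D_n-D_n^0\to0$. The same holds if both infima are restricted to a prescribed set of innovation distributions.*

### 4.2 Example: models for financial time series

For $H=1/2$, Theorems 3.3 and 4.1 apply to the Ornstein–Uhlenbeck model for the log-variance and to the diffusion $dV_t=(\omega-\beta V_t)dt+\theta V_t\,dW_t$, $\omega\ge0$, of Nelson (1990). In both cases the returns merge in total variation with those of an ARCH model whose Student innovations have degrees of freedom of order $\sqrt n$. This does not conflict with Wang (2002), since our $\sigma_i$ is computed from the exact filter and not from a GARCH recursion. On the other hand, let $\kappa_t=f(u_t)$ for a Lipschitz function $f$ with values in $\Theta$, and let $b$ be bounded. If this process is not constant, Theorem 3.4 shows that no ARCH approximation exists.

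In the rough Bergomi model [see Bayer, Friz and Gatheral (2016)] with zero correlation and a flat forward variance curve,

$$u_t=u_0+\theta\int_0^tK(t-s)\,dW_s-\frac{\theta^2t^{2H}}{4H}.$$

The last term corresponds to a drift proportional to $s^{H-1/2}$, which is square integrable. Consequently this model admits an ARCH approximation if and only if $H>1/4$, and for $H<1/4$ it is asymptotically singular to every ARCH model.

**Remark 4.2.** The independence of $B$ and the volatility is used throughout the proofs. Models with leverage or with microstructure noise are not covered, and neither is an unbounded process $\kappa$.

## 5 Appendix: proofs

### 5.1 Auxiliary results

Put $m=\lceil1/\varepsilon\rceil$ and $L=\lceil m\log^4n\rceil$, and note that $(m/n)^{2H}\asymp\varepsilon$ and $n^{-2H}=\varepsilon^{1+2H}$. Let $\mathcal G_j$ be generated by $(W_s,u_s)_{s\le t_j}$ and $\xi_1,\dots,\xi_j$, so that $\mathcal F_j\subset\mathcal G_j$.

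We have $\|K(t-\cdot)-K(s-\cdot)\|\le C|t-s|^H$. For bounded $b$ and $\kappa$ the variables $(u_t-u_s)/|t-s|^H$ are therefore uniformly sub-Gaussian. With $\bar u_j=n\int_{I_j}u_t\,dt$ we obtain

$$0\le\ell_j-\bar u_j\le n\int_{I_j}\big(e^{u_t-\bar u_j}-1-u_t+\bar u_j\big)dt=O(n^{-2H}). \tag{5.1}$$

Define a pilot estimate by $\tilde\ell_j=u_0$ for $j\le m$ and

$$\tilde\ell_j=\frac1m\sum_{l=j-m}^{j-1}(\log Y_l^2-E\log\xi_1^2)\qquad\text{for } j>m.$$

It is $\mathcal F_{j-1}$-measurable. Its error $\delta_j=\ell_j-\tilde\ell_j$ consists of an average of increments of $u$ over at most $m+1$ sampling intervals, terms of the form (5.1), and an average of $m$ centered i.i.d. variables with a finite exponential moment. Since $Z_j=\delta_j-E[\delta_j|\mathcal F_{j-1}]$, it follows that

$$\delta_j,\ Z_j=O(\sqrt\varepsilon),\qquad e^{|\delta_j|},\ e^{|Z_j|}=O(1). \tag{5.2}$$

A Taylor expansion in (2.1) now gives

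$$\mathrm{CV}_i^2=2+3\tau_i+3E[Z_i^3|\mathcal F_{i-1}]+O(\varepsilon^2). \tag{5.3}$$

We will also use a law of large numbers. If the $\zeta_i$ are $\mathcal F_{i-1}$-measurable and bounded in $L^2$, then for a sum over any nonrandom set of indices

$$\frac1n\sum_i\big(\zeta_i-E[\zeta_i|\mathcal F_{i-L}]\big)\to0\quad\text{in }L^2. \tag{5.4}$$

Indeed, terms at distance at least $L$ are uncorrelated, and $L/n\to0$.

For the linear filter (2.2) put $h_i=\theta(k_i-\sum_{j<i}g_{ij}k_j)$. The normal equations give

$$\theta\langle h_i,k_j\rangle=2g_{ij}\quad(j<i),\qquad \theta\langle h_i,k_i\rangle=\lambda_i=\|h_i\|^2+2\sum_{j<i}g_{ij}^2. \tag{5.5}$$

**Lemma 5.1.** *Let $H\le1/2$ and $i\le n$.*

*(a) $\lambda_i$ is nondecreasing in $i$, $\lambda_i\le C\varepsilon$ and $|g_{ij}|\le C\varepsilon$.*

*(b) For $1\le l\le i$,*

$$\|h_i1_{[0,t_{i-l}]}\|^2+2\sum_{j\le i-l}g_{ij}^2\le\lambda_i-\lambda_l\le\frac{C\log^3n}{l},\qquad \sum_{j<i}|g_{ij}|\le C\log^3n .$$

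*(c) There is an $\alpha>0$ such that, for $i\ge m$, we have $\|h_i\|^2\ge c\varepsilon$ and $g_{ij}\ge c\varepsilon$ whenever $1\le i-j\le\alpha m$.*

**Proof.** Put $k_j=0$ and $g_{ij}=0$ for $j\le0$, so that $\|k_j-k_l\|\le C(|j-l|/n)^H$. Equal weights on the last $m$ indices, or zero weights if $i\le m$, show that $\lambda_i\le C\varepsilon$. By (5.5), $|g_{ij}-g_{il}|\le C\varepsilon$ if $|j-l|\le m$. Among any $m$ consecutive weights there is one with $g_{il}^2\le C\varepsilon/m$. Hence $|g_{ij}|\le C\varepsilon$.

Consider $\Psi_i(h)=2\theta\langle h,k_i\rangle-\|h\|^2-\frac{\theta^2}2\sum_{j<i}\langle h,k_j\rangle^2$. By (5.5),

$$\lambda_i-\Psi_i(h)=\|h-h_i\|^2+\frac{\theta^2}2\sum_{j<i}\langle h-h_i,k_j\rangle^2 .$$

The translate $h=h_l(\cdot-t_{i-l})$ is supported in $[t_{i-l},t_i]$, is orthogonal to $k_j$ for $j\le i-l$, and satisfies $\Psi_i(h)=\lambda_l$. This proves the monotonicity, also for indices larger than $n$, and the first inequality in (b).

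For the second inequality let $z_j=\theta\int k_j\,dW+e_j$, $j\le2n$, with independent $\mathcal N(0,2)$ errors $e_j$. The conditional variance of $z_j$ given its predecessors is $2+\lambda_j$. Let $\Gamma\ge2I$ be the covariance matrix of $(z_1,\dots,z_l)$. The vector $(z_{n+1},\dots,z_{n+l})$ has covariance matrix $\Gamma+\Sigma$, where $\Sigma$ is the Gram matrix of the functions $\theta k_{n+j}1_{[0,1]}$, $j\le l$. Conditioning on $z_1,\dots,z_n$ reduces the determinant. Together with the monotonicity this gives

$$\Big(\frac{2+\lambda_n}{2+\lambda_l}\Big)^l\le\frac{\prod_{j\le l}(2+\lambda_{n+j})}{\prod_{j\le l}(2+\lambda_j)}\le\frac{\det(\Gamma+\Sigma)}{\det\Gamma}\le\det(I+\Sigma).$$

Up to a reflection, $k_{n+j}1_{[0,1]}$ is the average over $t\in I_j$ of the function $\Phi(t)=(t+\cdot)^{H-1/2}\in L^2[0,1]$. The map $\Phi$ is analytic and bounded on $\mathrm{Re}\,t>0$. On each interval $[2^p/n,2^{p+1}/n]$ its Taylor polynomial of degree $\lceil\log n\rceil$ at the midpoint has error at most $C3^{-\log n}\le C/n$. Thus all $l$ functions lie within $C/n$ of a subspace of dimension at most $C\log^2n$. Apart from that many eigenvalues, each at most $Cn$, the eigenvalues of $\Sigma$ have sum at most $C/n$. Hence $\log\det(I+\Sigma)\le C\log^3n$, and $\lambda_n-\lambda_l\le C\log^3n/l$ follows. The Cauchy–Schwarz inequality now gives $\sum_{l\le i-j<2l}|g_{ij}|\le C\log^{3/2}n$. Summation over dyadic $l$ completes the proof of (b).

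For (c) let $\varphi=1_{[t_{i-l},t_i]}$ with $l=\lfloor\alpha m\rfloor$. Then $\langle\varphi,k_i\rangle\ge c(l/n)^{H+1/2}$, whereas

$$\Big|\sum_jg_{ij}\langle\varphi,k_j\rangle\Big|\le C\sqrt{l\varepsilon}\,(l/n)^{H+1/2}.$$

For small $\alpha$ this yields $\|h_i\|\ge\langle\varphi,h_i\rangle/\|\varphi\|\ge c\sqrt\varepsilon$. Finally, (5.5) gives $2g_{ij}\ge\lambda_i-C\sqrt\varepsilon\,((i-j)/n)^H$, and the last claim follows after decreasing $\alpha$. $\Box$

**Lemma 5.2.** *Assume (A1)–(A3) and $H\le1/2$. For each $\theta\in\Theta$ there is an $\mathcal F_{i-1}$-measurable variable $\hat\ell_i$ with*

$$\ell_i-\hat\ell_i=\frac1\theta\int_0^{t_i}h_i(s)\,(b_s\,ds+\kappa_s\,dW_s)-\sum_{j<i}g_{ij}\chi_j+O(\varepsilon\log^3n).$$

**Proof.** Put $\hat z_j=\tilde\ell_j+Y_j^2e^{-\tilde\ell_j}-1$ and $\hat\ell_i=u_0+\sum_{j<i}g_{ij}(\hat z_j-u_0)$. Then

$$\hat z_j-\bar u_j-\chi_j=\chi_j(e^{\delta_j}-1)+(e^{\delta_j}-1-\delta_j)+(\ell_j-\bar u_j).$$

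Given the volatility path, the first terms on the right are martingale differences of order $O(\sqrt\varepsilon)$. Their weighted sum is $O(\varepsilon)$ by Burkholder's inequality. The other terms are $O(\varepsilon)$ by (5.1) and (5.2), and their weighted sum is $O(\varepsilon\log^3n)$ by Lemma 5.1(b). It remains to use $\bar u_j-u_0=\int k_j(s)(b_s\,ds+\kappa_s\,dW_s)$ and (5.1) for $j=i$. $\Box$

The next lemma is the integration by parts behind the van Trees inequality [see Gill and Levit (1995)], in conditional form. Let $u_t=\mu(t)+\theta\int_0^tK(t-s)dW_s$ with a nonrandom continuous function $\mu$. For $h\in L^2[0,1]$ put $v(t)=\theta\int_0^tK(t-s)h(s)ds$. Denote by $\partial$ the derivative at $x=0$ under the shift $W\mapsto W+x\int_0^\cdot h$, the observations being held fixed. Then

$$a_j:=\partial\ell_j=n\int_{I_j}v(t)\,e^{u_t-\ell_j}dt$$

is the mean of $v$ under the probability density $ne^{u_t-\ell_j}$ on $I_j$, and $\partial a_j$ is its variance.

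**Lemma 5.3.** *The variable $S=\int h\,dW-\frac12\sum_{j<i}\chi_ja_j$ satisfies*

$$E[GS|\mathcal F_{i-1}]=E[\partial G|\mathcal F_{i-1}]\qquad\text{for }G=1,\ \ell_i,\ S,\ S^2 .$$

**Proof.** Given $Y_1,\dots,Y_{i-1}$, the density of $W$ with respect to Wiener measure is proportional to $\pi=\prod_{j<i}\exp(-\ell_j/2-Y_j^2e^{-\ell_j}/2)$, and $\partial\log\pi=\frac12\sum_{j<i}\chi_ja_j$. Differentiation of the Cameron–Martin formula shows that $\partial(G\pi)$ and $G\pi\int h\,dW$ have the same Wiener integral. The differentiation is justified because, for fixed observations and $|x|\le1$, all terms are bounded by polynomials in $|\int h\,dW|$ and $\exp(\sup_t|u_t|)$. $\Box$

The last lemma reduces the problem to the variances $\tau_i$. Its first step is a discrete version of the Hellinger process bounds of Kabanov, Liptser and Shiryaev (1986).

**Lemma 5.4.** *Assume (A1)–(A3).*

*(a) For $\lambda\in[0,1]$ there is an $R\in\mathcal A_n$ with Student innovations with $2/\lambda$ degrees of freedom (Gaussian if $\lambda=0$) such that*

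$$\|P_n-R\|^2\le C\sum_{i=1}^nE(\tau_i-\lambda)^2+Cn(\varepsilon^3+\lambda^3).$$

*(b) We have*

$$1-D_n\le\sup_{\tau\in\mathbb R}\Big\{E\exp\Big(-c\sum_{i=1}^n(\tau_i-\tau)^2\Big)\Big\}^{1/2}+o(1).$$

**Proof.** Write $d^2(p,q)=\int(\sqrt{dp}-\sqrt{dq})^2$. Let $p_i$ and $q_i$ be the conditional laws of $Y_i$ under $P_n$ and $R$, and put $d_i=d(p_i,q_i)$. Let $x_i=(dq_i/dp_i)^{1/2}(Y_i)-1$, where the derivative refers to the absolutely continuous part, and $\Lambda=\prod_i(1+x_i)^2$. Under $P_n$,

$$E[x_i|\mathcal F_{i-1}]=-d_i^2/2,\qquad E[x_i^2|\mathcal F_{i-1}]\le d_i^2,\qquad \|P_n-R\|=E(1-\Lambda)_+ .$$

Distinguishing whether $\sum x_i^2\le1/4$ or not, we see that $(1-\Lambda)_+\le2|\sum x_i|+4\sum x_i^2$. Therefore

$$\|P_n-R\|^2\le C\,E\sum_id_i^2. \tag{5.6}$$

Next, $\sqrt\Lambda=\Lambda'\prod_i(1-d_i^2/2)$ for a variable $\Lambda'\ge0$ with $E\Lambda'\le1$. By the Cauchy–Schwarz inequality,

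$$1-\|P_n-R\|\le E\Lambda^{1/4}\le\Big\{E\exp\Big(-\frac12\sum_id_i^2\Big)\Big\}^{1/2}. \tag{5.7}$$

(a) Let $\phi_z$ be the $\mathcal N(0,e^z)$ density. For a centered variable $Z$ put $p_Z=E\phi_Z$, and let $Z'\sim\mathcal N(0,\lambda)$. We claim that

$$d^2(p_Z,p_{Z'})\le C\{(EZ^2-\lambda)^2+EZ^6+\lambda^3\}. \tag{5.8}$$

To see this, use $d^2(p,q)\le\int(p-q)^2/(p+q)$ and split both mixtures at $|z|=1/2$. The outer parts contribute at most twice their total mass, which is bounded by $C(EZ^6+\lambda^3)$. For the inner parts note that $p_{Z'}\ge c\phi_0$, because $\phi_z\ge e^{-z/2}\phi_0$ for $z\ge0$. The map $z\mapsto\phi_z\in L^2(dy/\phi_0(y))$ is three times continuously differentiable on $[-1/2,1/2]$. By Taylor's formula the difference of the inner parts has norm at most $C(|EZ^2-\lambda|+E|Z|^3+\lambda^{3/2})$. This proves (5.8).

Up to scale, the Student law with $\nu=2/\lambda$ degrees of freedom is $p_Z$, where $-Z$ is the centered logarithm of a chi-squared variable with $\nu$ degrees of freedom. Here $|EZ^2-\lambda|\le C\lambda^2$ and $EZ^6\le C\lambda^3$. We use this law for the innovations and take $\sigma_i=\exp(E[\ell_i|\mathcal F_{i-1}]/2)$. Apply (5.8) to the Student law and to the conditional law of $Z_i$. The assertion then follows from the triangle inequality, (5.2) and (5.6).

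(b) Let $d_*(p,q)$ be the infimum of $d$ over all positive rescalings of $q$. This is a pseudometric. Let $\mathcal M$ be the set of laws $p_Z$ with $EZ=0$ and $EZ^4\le1$, and put $\tau(p_Z)=EZ^2$. The function $\frac12(\log y^2-\log y'^2)^2$ is scale invariant. Under $p\otimes p$, $p\in\mathcal M$, it has mean $\tau(p)+\mathrm{Var}(\log\xi_1^2)$ and a bounded second moment. Since $d(p\otimes p,q\otimes q)\le\sqrt2\,d(p,q)$, the Cauchy–Schwarz inequality gives

$$|\tau(p)-\tau(q)|\le C\,d_*(p,q),\qquad p,q\in\mathcal M.$$

Let $F$ be any innovation distribution. Choose a sequence $q^{(k)}\in\mathcal M$ which minimizes $d_*(\cdot,F)$ and for which $\tau(q^{(k)})$ converges to some $\tau$. The triangle inequality yields $|\tau(p)-\tau|\le2C\,d_*(p,F)$ for all $p\in\mathcal M$. Thus $d_i\ge c|\tau_i-\tau|$ whenever $E[Z_i^4|\mathcal F_{i-1}]\le1$. By (5.2) and Markov's inequality with a high moment, this condition holds for all $i$ with probability tending to one. Now apply (5.7). $\Box$

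### 5.2 Proof of Theorem 3.1

The expansion of $\mathrm{CV}_i^2$ follows from (5.2) and (5.3), and $\lambda_n\asymp\varepsilon$ from Lemma 5.1. Inserting the optimal weights for $\theta'$ into (2.2) for $\theta$, and conversely, gives

$$(1-\theta^2/\theta'^2)\,\|h_n(\theta')\|^2\le\lambda_n(\theta')-\lambda_n(\theta)\le(\theta'^2/\theta^2-1)\,\|h_n(\theta)\|^2,$$

which implies (3.1). By (5.4) and dominated convergence it remains to show that, for fixed $t\in(0,1]$ and $i=\lceil nt\rceil$,

$$E[\tau_i|\mathcal F_{i-L}]=\lambda_n(\kappa_t)+o(\varepsilon). \tag{5.9}$$

In this subsection $o(\cdot)$ refers to the $L^1$-norm unless another norm is displayed.

By (A1) and (A3), $\kappa_t$ can be approximated in $L^2$ by bounded continuous functions of finitely many values $u_s$ with $s<t$. Each such value is estimated consistently by the $\mathcal F_{i-L}$-measurable variable $\tilde\ell_{\lceil ns\rceil}$. Hence, for uniformly Lipschitz functions $\varphi_n$,

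$$E[\varphi_n(\kappa_{t_{i-L}})|\mathcal F_{i-L}]=\varphi_n(\kappa_t)+o(1). \tag{5.10}$$

*Upper bound.* Fix $\theta\in\Theta$ and use Lemma 5.2. By Lemma 5.1(b), the terms with $s\le t_{i-L}$ or $j\le i-L$ have $L^2$-norm $o(\sqrt\varepsilon)$. The remaining drift term is at most $C\sqrt{\varepsilon L/n}$. The Itô isometry, (5.5) and (A3) give

$$E[(\ell_i-\hat\ell_i)^2|\mathcal G_{i-L}]\le\lambda_n(\theta)+C\varepsilon|\kappa_{t_{i-L}}-\theta|+o(\varepsilon).$$

Since $\tau_i\le E[(\ell_i-\hat\ell_i)^2|\mathcal F_{i-1}]$, we obtain from (5.10) and (3.1)

$$E[\tau_i|\mathcal F_{i-L}]\le\lambda_n(\kappa_t)+C\varepsilon|\kappa_t-\theta|+o(\varepsilon).$$

Minimization over $\theta$ in a finite but arbitrarily fine grid gives the upper bound in (5.9).

*Lower bound.* Now let $\theta=\kappa_{t_{i-L}}$. Replace $(b_s,\kappa_s)$ by $(0,\theta)$ for $s>t_{i-L}$, and mark the quantities of the resulting model by a star. By (5.1), (A2) and (A3), for $i-L<j\le i$,

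$$E(\ell_j-\ell_j^*)^2\le C\{(L/n)^{2H+2\gamma}+n^{-4H}\}=o(1/L).$$

Given $(W,u)$ and $\xi_1,\dots,\xi_{i-L}$, the later observations are independent and normal in both models. Their squared Hellinger distance is at most $\sum_j(\ell_j-\ell_j^*)^2=o(1)$. We may therefore couple the models so that the vectors $Y$ and $Y^*$ of the first $i-1$ observations coincide with probability tending to one.

Write $E[\ell_i|\mathcal F_{i-1}]=\tilde\ell_i+\Delta(Y)$, where $\Delta(Y)=O(\sqrt\varepsilon)$. Let $\Delta_N$ be the truncation of $\Delta$ at $\pm N\sqrt\varepsilon$, and put $Z^*=\ell_i^*-\tilde\ell_i^*-\Delta_N(Y^*)$. The fourth moment bounds from (5.2), which hold in both models, yield

$$\|Z_i-Z^*\|_2\le C\sqrt\varepsilon/N+o(\sqrt\varepsilon). \tag{5.11}$$

Given $\mathcal G_{i-L}$, Lemma 5.3 applies to the starred model with time origin $t_{i-L}$. Take $h=h_L(\cdot-t_{i-L})$. The oscillation of $v$ on each $I_j$ is at most $C\|h\|n^{-H}\le C\varepsilon^{1+H}$, so that $|a_j-\theta\langle h,k_j\rangle|\le C\varepsilon^{1+H}$. As $L\varepsilon^{2+2H}=o(\varepsilon)$, we get from (5.5)

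$$E[Z^*S|\mathcal G_{i-L}]=E[a_i|\mathcal G_{i-L}]=\lambda_L(\theta)+o(\varepsilon),$$

$$E[S^2|\mathcal G_{i-L}]=\|h\|^2+\frac12\sum_{i-L<j<i}E[a_j^2|\mathcal G_{i-L}]=\lambda_L(\theta)+o(\varepsilon).$$

The inequality $Z^{*2}\ge2Z^*S-S^2$ and Lemma 5.1(b) show that $E[Z^{*2}|\mathcal G_{i-L}]\ge\lambda_n(\theta)+o(\varepsilon)$. Condition on $\mathcal F_{i-L}$, use (5.10) and (5.11), and let $N\to\infty$. This gives the lower bound in (5.9). $\Box$

### 5.3 Proof of Theorem 3.2

By Lemma 5.1(a), $\sum_jg_{ij}^4\le C\varepsilon^3$, and hence $Q_i=O(\varepsilon^{3/2})$.

Apply Lemma 5.3 with $h=h_i$ and put $U=Z_i-S$. We have

$$E[S|\mathcal F_{i-1}]=0,\qquad E[Z_iS|\mathcal F_{i-1}]=E[a_i|\mathcal F_{i-1}],\qquad E[S^2|\mathcal F_{i-1}]=E[\partial S|\mathcal F_{i-1}].$$

Expanding $U^2$, we arrive at the exact identity

$$\tau_i=E[2a_i-\partial S+U^2|\mathcal F_{i-1}],\qquad \partial S=\|h_i\|^2+\frac12\sum_{j<i}\big(\xi_j^2a_j^2-\chi_j\,\partial a_j\big). \tag{5.12}$$

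Let $\bar v_j=n\int_{I_j}v$. By (5.5), $\bar v_j=2g_{ij}$ for $j<i$ and $\bar v_i=\lambda_i$. Put $\omega_j^2=n\int_{I_j}(v-\bar v_j)^2$. Since $K$ is nonincreasing on $(0,\infty)$, we have $\int_0^1|K(t)-K(t-s)|\,dt\le Cs^{H+1/2}$. Young's inequality gives

$$\sum_{j\le i}\omega_j^2\le n\sup_{0\le s\le1/n}\int_0^1(v(t)-v(t-s))^2dt\le Cn^{-2H}\|h_i\|^2\le C\varepsilon^{2+2H}.$$

Moreover, $e^{u_t-\ell_j}-1=O(n^{-H})$ for $t\in I_j$. Therefore

$$a_j-\bar v_j=n\int_{I_j}(v-\bar v_j)(e^{u_t-\ell_j}-1)\,dt=O(\omega_jn^{-H}),\qquad \partial a_j=O(\omega_j^2).$$

We insert these bounds, use $\sum_{j<i}\bar v_j^2\le C\varepsilon$, and recall that the $\chi_j$ are centered and independent given $W$. The result is

$$a_i=\lambda_i+O(\varepsilon^{3/2+2H}),\qquad \partial S=\lambda_i+Q_i+O(\varepsilon^2), \tag{5.13}$$

$$S=\int h_i\,dW-\sum_{j<i}g_{ij}\chi_j+O(\varepsilon^{3/2}).$$

By the last relation and Lemma 5.2, $\ell_i-\hat\ell_i-S=O(\varepsilon\log^3n)$. The variable $U$ is obtained from this difference by subtracting its conditional expectation. Hence $U=O(\varepsilon\log^3n)$, and the expansion of $\tau_i$ in (3.3) follows from (5.12) and (5.13).

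Lemma 5.3 with $G=S^2$ gives

$$E[S^3|\mathcal F_{i-1}]=2E[S(\partial S-\lambda_i)|\mathcal F_{i-1}]=O(\varepsilon^2).$$

As $Z_i^3-S^3=O(\varepsilon^2\log^3n)$, the expansion of $\mathrm{CV}_i^2$ follows from (5.3).

Finally take $\alpha$ from Lemma 5.1(c). The weights in (3.2) sum to zero, so $T_i=O(1)$ by the argument used for (5.2). Since $\log Y_j^2=\ell_j+\log\xi_j^2$ and $\mathrm{Cov}(\xi_j^2,\log\xi_j^2)=2$, Lemma 5.1 gives, for sufficiently large fixed $M$,

$$E[Q_iT_i]\ge4\varepsilon^{-1/2}\Big(c\varepsilon^2-\frac{C\varepsilon}{Mr}\Big)\ge c\,\varepsilon^{3/2}. \tag{5.14}$$

The variable $T_i$ is $\mathcal F_{i-1}$-measurable and $EQ_i=0$. Thus (3.3) yields $\mathrm{Cov}(\mathrm{CV}_i^2,T_i)=-3E[Q_iT_i]+o(\varepsilon^{3/2})$. $\Box$

### 5.4 Proof of Theorem 3.3

**Proof of (a).** By Theorem 3.2, $\tau_i-\lambda_i=O(\varepsilon^{3/2})$. By Lemma 5.1,

$$\sum_{i=1}^n(\lambda_n-\lambda_i)^2\le C\sum_{i=1}^n\min\{\varepsilon,\ i^{-1}\log^3n\}^2\le C\varepsilon\log^3n .$$

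Apply Lemma 5.4(a) with $\lambda=\lambda_n$.

**Proof of (b) and (c).** Consider the indices $n/2<i\le n$, and denote averages over them by a bar. For these indices $\lambda_n-\lambda_i\le C\log^3n/n=o(\varepsilon^{3/2})$. Hence $y_i=\varepsilon^{-3/2}(\tau_i-\lambda_n)$ satisfies

$$y_i=-\varepsilon^{-3/2}E[Q_i|\mathcal F_{i-1}]+o(1),\qquad y_i=O(1),$$

where $o(1)$ is now meant uniformly in $i$ and in every $L^p$.

We first show that

$$E[T_i|\mathcal G_{i-L}]=o(1). \tag{5.15}$$

The errors $\xi_j$ in (3.2) are independent of $\mathcal G_{i-L}$. By (5.1) we may replace $\ell_j$ by $\bar u_j$. For indices $j,l$ occurring in (3.2), the mean value theorem gives

$$\|(k_j-k_l)1_{[0,t_{i-L}]}\|\le C\,\frac mn\Big(\frac Ln\Big)^{H-1}=o(\sqrt\varepsilon).$$

Since the weights sum to zero, (5.15) follows.

Split $Q_i=Q_i'+Q_i''$, where $Q_i'$ contains the terms with $j\le i-L$. By independence, $E[T_iQ_i''|\mathcal G_{i-L}]=E[T_iQ_i]$. By (5.15), $E[T_iQ_i'|\mathcal G_{i-L}]=o(\varepsilon^{3/2})$. Consequently (5.14) gives

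$$E[y_iT_i|\mathcal F_{i-L}]=-\varepsilon^{-3/2}E[Q_iT_i|\mathcal F_{i-L}]+o(1)\le-c+o(1).$$

We apply (5.4) to $T_i$ and $y_iT_i$, and obtain

$$\bar T=o_p(1),\qquad \overline{yT}-\bar y\,\bar T\le-c+o_p(1).$$

By the Cauchy–Schwarz inequality, with probability tending to one,

$$\inf_\tau\sum_{i=1}^n(\tau_i-\tau)^2\ge\frac n2\,\varepsilon^3\,\overline{(y-\bar y)^2}\ge\frac{c\,n\varepsilon^3}{\overline{T^2}},$$

and $E\,\overline{T^2}\le C$. For $H=1/4$ we have $n\varepsilon^3=1$, and for $H<1/4$ we have $n\varepsilon^3\to\infty$. Both assertions follow from Lemma 5.4(b). $\Box$

### 5.5 Proof of Theorem 4.1

Fix $\beta>0$. We can approximate $b$ in $L^2[0,1]$, in probability, by step processes whose value on each step is a bounded continuous function of finitely many earlier values $u_s$. Since $u$ is continuous, $\tilde\ell_{\lceil ns\rceil}$ is consistent for $u_s$. Substituting these estimates, we obtain a process $\hat b$ with the following properties. It is bounded by a constant independent of $n$, its restriction to $I_i$ is $\mathcal F_{i-1}$-measurable, and

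$$P\Big(\int_0^1(b_s-\hat b_s)^2ds\ge\beta\Big)\le\beta\qquad\text{for large }n.$$

Let $\hat P_n$ be the law of the observations in the model with drift $\hat b$. This model is generated recursively from $W$ and $\xi_1,\dots,\xi_n$. Apply Girsanov's theorem, conditionally on the $\xi_j$, with the integrand $(\hat b-b)/\theta$ stopped when $\int(b-\hat b)^2$ reaches $\beta$. By Pinsker's inequality the measure changes by at most $\sqrt\beta/\theta$ in total variation. Under the new measure the observations follow the recursion unless stopping occurs. Hence

$$\|P_n-\hat P_n\|\le2\sqrt\beta/\theta+\beta .$$

In the new model $u=u^0+w$, where $u^0$ is the process without drift and $w_t=\int_0^tK(t-s)\hat b_s\,ds$. The restriction of $w$ to $I_i$ is $\mathcal F_{i-1}$-measurable, and its oscillation there is at most $C_\beta n^{-\min(1,H+1/2)}$. Let $\check P_n$ be the law generated by

$$Y_i=\exp\{w_{t_{i-1}}(Y_1,\dots,Y_{i-1})/2\}\,Y_i^0, \tag{5.16}$$

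where the $Y_i^0$ are the returns in the model without drift. Given $u^0$ and the past observations, $Y_i$ is centered normal under both $\hat P_n$ and $\check P_n$, and the log-variances differ by at most the above oscillation. The Kullback–Leibler divergence is therefore at most $C_\beta n^{1-\min(2,2H+1)}\to0$.

The map (5.16) is a bimeasurable bijection of $\mathbb R^n$. It maps $\mathcal A_n$ onto itself and preserves the innovation distribution. Thus the distance of $\check P_n$ from $\mathcal A_n$ equals $D_n^0$, and the same is true for the restricted classes. Let $n\to\infty$ and then $\beta\to0$. $\Box$

### 5.6 Proof of Theorem 3.4

Part (a) follows from Lemma 5.4(a) with $\lambda=0$, because $\tau_i=O(\varepsilon)$. If $H\le1/2$ and (1.3) holds, all assertions follow from Theorems 3.3 and 4.1.

It remains to consider the case where $H\le1/2$ and (1.3) fails. By continuity of $\kappa$ there are numbers $\theta_1<\theta_2$ in $\Theta$ and intervals $J_1,J_2$ of positive length such that each of the events

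$$A_1=\Big\{\sup_{J_1}\kappa\le\theta_1\Big\},\qquad A_2=\Big\{\inf_{J_2}\kappa\ge\theta_2\Big\}$$

has positive probability. By (3.1), $\lambda_n(\theta_2)-\lambda_n(\theta_1)\ge c\varepsilon$.

Suppose that $\tau$ is at least the midpoint of these two values. By Theorem 3.1, on $A_1$ the average of $\tau-\tau_i$ over $t_i\in J_1$ is at least $c\varepsilon$, except on an event of vanishing probability which does not depend on $\tau$. The Cauchy–Schwarz inequality then gives

$$\sum_{i=1}^n(\tau_i-\tau)^2\ge c\,n\varepsilon^2. \tag{5.17}$$

If $\tau$ is below the midpoint, the same argument applies on $A_2$. Since $n\varepsilon^2\ge1$, Lemma 5.4(b) shows that $\liminf D_n>0$.

Finally let $H<1/2$ and suppose that almost all paths of $\kappa$ are nonconstant. Then finitely many events of the form $A_1\cap A_2$ cover a set of probability arbitrarily close to one. On each of them (5.17) holds for every $\tau$, apart from an event of vanishing probability. As $n\varepsilon^2\to\infty$, Lemma 5.4(b) gives $D_n\to1$. $\Box$
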